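# Only a Symmetry Left to Learn: Logarithmic Regret in Passive Reinforcement Learning with Identifiable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive reinforcement learning (RL) uses action-free experience to speed up online learning. Wu et al. (2024) study it under *identifiable dynamics*: the learner knows which next-state distributions are available at each state, but not which action produces which. Their online regret in linear MDPs is of order $\sqrt T$. This paper asks what is left to learn under that assumption, and what it costs. We show that in a full-rank linear MDP the only unknown is one element of a compact symmetry group. Tracking an optimal one-step planner then gives $O(\log T)$ regret for every such MDP and every reward, with no gap, curvature, coverage or mixing assumption. For regular finite-state MDPs we determine the exact minimax coefficient of $\log T$. A five-state example shows that exact value functions for all goals do not suffice for this improvement.

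## 1. Introduction

Action-free trajectories show what can happen in an environment without showing how to make it happen. Passive RL therefore splits learning in two. A value function or a planner over states is trained offline, and online interaction connects it to actions.

Wu et al. (2024) formalize this split through identifiable dynamics. Their analysis uses the pretrained value function as the reward of a linear bandit, and bounds the online error by $\widetilde O(d\sqrt T/(1-\gamma))$. Their practical algorithm also follows a *fast planner* that proposes the next state, a component their analysis does not cover. They describe identifiability as much weaker than knowledge of the dynamics. We ask how much weaker it is.

The answer is that, at full rank, the outcome sets determine the dynamics up to a compact group of symmetries of the features. A learner that guesses the wrong symmetry still produces an outcome on the orbit of the best outcome. This orbit is a smooth manifold without boundary, so the loss is of second order in the error, however irregular the action set is.

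Two difficulties separate this observation from a regret bound. First, a wrong guess may select actions that never reveal how to correct it. Second, orbits at different states can have arbitrarily large curvature, and mistakes can move the learner to states that the planner never visits. We resolve the first with a decoupling inequality for orthogonal matrices, and the second with the ergodic structure of finite-rank kernels.

The resulting algorithm has logarithmic regret on every instance (Theorem 3.4). We then find the exact asymptotic price of the missing action labels in regular finite-state MDPs (Theorem 3.5). Finally, we give an instance on which that price is logarithmic while value-based feedback costs $\Omega(\sqrt T)$ (Theorem 4.1).

### 1.1. Related Work

**Passive RL.** The closest work is Wu et al. (2024), whose notions of identifiability and regret we adopt. Song et al. (2024) give polynomial sample complexity bounds with admissible state-only data. Edwards et al. (2019) and Neggatu et al. (2026) connect latent actions or state policies to real actions online. Schur (2026) identifies finitely many latent actions from diverse demonstrators, up to a permutation. Our group plays the role of that permutation, and we quantify the regret of resolving it.

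**Fast rates.** Logarithmic or constant regret in linear MDPs is known under a positive action gap (He et al., 2021; Papini et al., 2021; Zhang et al., 2026). Duan & Wainwright (2024) obtain logarithmic regret with continuous actions under stability conditions related to curvature. Bubeck et al. (2013) obtain bounded regret in finite bandits from knowledge of the optimal mean and a lower bound on the gap. We assume known outcome sets, and need neither a gap nor a stability condition.

**Tracking a known target.** Lai & Robbins (1979) showed that steering an unknown regression to a known level has logarithmic cost, with a sharp constant. Lai (1986) extended this to linear systems. These are the precedents for the form of our rates. Hazan et al. (2016) learn rotations online from inputs that the learner does not choose.

**Techniques.** We use the standard analysis of exponential weights (Zhang, 2006), the decoupling idea of Russo & Van Roy (2016), and Doeblin's decomposition (Doob, 1953). We also adapt the van Trees argument (Gill & Levit, 1995) and the mixture bounds of Clarke & Barron (1990). The mechanism behind our $\sqrt T$ lower bounds is that of Rusmevichientong & Tsitsiklis (2010).

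## 2. Preliminary

The state space $\mathcal S$ is standard Borel, the action space $\mathcal A$ is compact metric, and $\gamma\in(0,1)$. We fix a goal and omit it from the notation. The reward $r:\mathcal S\to[0,1]$ is measurable and known. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

**Suboptimality and online regret.** The learner follows one trajectory without resets. At time $t$ it chooses a stationary policy $\pi_t$ and draws $a_t\sim\pi_t(\cdot|s_t)$. Its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big).$$

We write $\mathcal F_t$ for the history through $s_t$, and $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$.

### 2.1. Linear MDP

**Definition 2.1** (Full-Rank Linear MDP). An MDP is linear (Jin et al., 2020) if $\mathcal P(\cdot|s,a)=\langle\psi(s,a),\mu\rangle$ for a known feature map $\psi$ into $\mathbb R^d$ and unknown finite signed measures $\mu=(\mu_1,\dots,\mu_d)$. It has *full rank* if the features span $\mathbb R^d$ and the $\mu_i$ are linearly independent.

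Full rank says that $d$ is the rank of the transition kernel. We take $\psi$ bounded, measurable in $s$ and continuous in $a$. The sets $\Psi(s)=\psi(s,\mathcal A)$ are then compact. By standard measurable selection, an optimal policy exists and an action with a prescribed feature can be chosen measurably.

### 2.2. Identifiable Dynamics

**Definition 2.2** (Wu et al., 2024). The dynamics are *identifiable* if the learner knows the outcome set $\Phi(s)=\{\mathcal P(\cdot|s,a):a\in\mathcal A\}$ for every $s$.

A linear MDP with features $\psi$ is *consistent* if it has these outcome sets. All consistent MDPs share the same $V^\star$. Let $\mathcal R(T)$ be the minimax expected regret over them.

## 3. Theoretical Analysis

Which models remain possible once the outcome sets are known? The answer depends only on the features.

**Definition 3.1** (Symmetry Group). Let $G=\{U\in GL(d):U\Psi(s)=\Psi(s)\text{ for all }s\}$.

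Fix any consistent model $\mu^0$, and write $p_x=\langle x,\mu^0\rangle$ for $x\in\mathbb R^d$.

**Proposition 3.2.** *In a full-rank linear MDP, $G$ is compact, and the consistent models are exactly*
$$\mathcal P_U(\cdot|s,a)=p_{U\psi(s,a)},\qquad U\in G.$$

The proof is in Appendix A.1. We choose coordinates with $G\subseteq O(d)$ and $\|\psi\|\le1$. Then $G$ is a Lie group. Let $m$ be its dimension, $\mathfrak g$ its Lie algebra, and $U$ the true element. For example, unlabeled discrete actions give permutations, and a ball of forces gives an orthogonal group.

**Planner and decoder.** A *planner* is a measurable choice $z(s)\in\Psi(s)$. It proposes the next-state distribution $K(s,\cdot)=p_{z(s)}$. Let $V_z$ be the value of the chain $K$, and put
$$\epsilon=\sup_s\big(V^\star(s)-V_z(s)\big).$$
A *decoder* is a measurable map $y:\mathcal S\to\mathbb R^d$ with $\|y\|\le B$, where $B\ge1$. Its bias is
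$$\delta=\sup_s\sup_{x\in\Psi(s)}\Big\|\int y\,dp_x-x\Big\|.$$
Identifiability permits $\epsilon=\delta=0$. An optimal planner is determined by $\mu^0$, and linear independence gives bounded functions with $\int y_i\,d\mu^0_j=\mathbb 1\{i=j\}$. We allow both errors in order to cover imperfect pretraining.

**Online learning.** The learner samples a symmetry and plays the action that would realize the plan if the sample were correct.

> **Algorithm 1** Planner Tracking
>
> **Input:** planner $z$, decoder $y$, step size $\eta=1/(64B^2)$.
>
> Let $q_1$ be the Haar probability measure on $G$. For $t=1,2,\dots$:
>
> 1. Draw $W_t\sim q_t$. Let $\pi_t$ choose the feature $W_t^\top z(s)$ at each state $s$.
> 2. Play $\psi_t=W_t^\top z(s_t)$ and observe $s_{t+1}$.
> 3. Set $q_{t+1}(dW)\propto\exp(-\eta\|y(s_{t+1})-W\psi_t\|^2)\,q_t(dW)$.

For any learner, write $\psi_t=\psi(s_t,a_t)$ and $x_t=U\psi_t$, so that $s_{t+1}\sim p_{x_t}$.

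### 3.1. Theoretical Guarantees

We first bound the distance between realized and planned outcomes.

**Theorem 3.3** (Tracking Error). *For a constant $c_G$ depending only on $G$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\|x_t-z(s_t)\|^2\le(2d+1)\Big[256B^2\big(m\log(T+1)+c_G\big)+8\delta^2T\Big].$$

The proof is in Appendix A.2. Our main result converts this squared error into regret without taking a square root.

**Theorem 3.4** (Logarithmic Regret). *In every full-rank linear MDP with identifiable dynamics, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\underbrace{(2\epsilon+C\delta^2)\,T}_{\text{offline error}}+\underbrace{C\,(1+m\log T)}_{\text{online error}}.$$
*The constant $C$ depends on $\psi,\mu^0,z,B,\gamma$, but not on $T$, $U$ or $s_1$. In particular, $\mathcal R(T)=O(\log T)$, and $\mathcal R(T)=O(1)$ if $G$ is finite.*

The proof is in Appendix A.3. The MDP may have uncountably many states, tied optimal actions and irreversible transitions. The constant must depend on the instance, as Theorem 4.1(a) will show.

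### 3.2. The Exact Price of Missing Labels

Call an instance *regular* if:

- $\mathcal S$ is finite;
- the support of $\mathcal P(\cdot|s,a)$ does not depend on $a$, and the resulting transition graph is strongly connected;
- each state has a unique optimal outcome $p_{z(s)}$.

Let $\nu$ be the stationary law of the optimal planner, and let $w=\int V^\star d\mu^0$. The Fisher information in the direction $X\in\mathfrak g$ is
$$\mathcal I(X)=\sum_s\nu(s)\sum_{s':\,p_{z(s)}(s')>0}\frac{p_{Xz(s)}(s')^2}{p_{z(s)}(s')}.$$
Its kernel is $\mathfrak k=\{X\in\mathfrak g:Xz(s)=0\text{ for all }s\}$. Let $X_1,\dots,X_\ell$ be an $\mathcal I$-orthonormal basis of a complement of $\mathfrak k$.

**Theorem 3.5** (Exact Coefficient). *For every regular full-rank linear MDP with identifiable dynamics,*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\log T}=c^\star:=-\frac{\gamma}{2(1-\gamma)}\sum_s\nu(s)\sum_{j=1}^\ell\big\langle w,X_j^2z(s)\big\rangle.$$

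The proof is in Appendix A.4. The coefficient is half the curvature of the value along the orbit, measured in units of Fisher information. Symmetries that fix the optimal outcomes contribute nothing at this order. The upper bound uses a refinement of Algorithm 1.

## 4. Outcome Sets versus Value Functions

Could the pretrained value function give the same improvement? Consider a hub $0$ and four leaves, with $s_1=0$ and actions $a\in\mathbb R/2\pi\mathbb Z$. Each leaf returns to the hub. From the hub,

- leaves $1,2$ have probabilities $\frac14\pm\frac18\cos(a-\alpha)$;
- leaves $3,4$ have probabilities $\frac14\pm\frac18\cos(a-\beta)$.

Up to scaling, the features are $(1,\cos a,\sin a,0)$ at the hub and $(0,0,0,1)$ at the leaves. Thus $G\cong O(2)$, and the rank is full exactly when $\sin(\alpha-\beta)\ne0$. For rewards $r(s,g)=\mathbb 1\{s=g\}$, the entire table $V^\star(s,g)$ is independent of $(\alpha,\beta)$. Take the goal $g=1$.

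**Theorem 4.1** (Separation). *There is $c>0$, depending only on $\gamma$, such that the following hold.*

*(a) With known outcome sets and $\sin(\alpha-\beta)\neq0$,*
$$\mathcal R(T)\sim\frac{\gamma\,(4-\cos^2(\alpha-\beta))}{8(1-\gamma)\sin^2(\alpha-\beta)}\,\log T.$$

*(b) Suppose the learner instead knows $V^\star(s,g)$ for all $s,g$, and knows that $\beta=0$ and $|\alpha-\pi/2|\le\delta_0$, where $0<\delta_0\le1$. Its worst-case expected regret is at least $c\min\{\delta_0^2T,\sqrt T\}$.*

*(c) With known outcome sets and $\alpha-\beta=\pi/2$, every learner that does not distinguish leaves $3$ and $4$ has worst-case expected regret at least $c\sqrt T$.*

The proof is in Appendix A.5. Leaves $3$ and $4$ have equal rewards, values and features. Part (c) therefore covers the advantage regression analyzed by Wu et al. (2024), even with an exact value function. At the optimal action the expected value is stationary, while the probabilities of these two leaves still change at first order.

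Merging the two leaves gives an identifiable MDP of rank $3<d$ to which (c) applies. Full rank thus cannot be dropped from Theorem 3.4. Part (b) shows that a quadratic cost for slightly inaccurate outcome sets is also unavoidable.

## 5. Conclusion

In full-rank linear MDPs, identifiability leaves only a symmetry to be learned. Following a one-step planner resolves it at logarithmic cost, whereas value feedback can cost $\sqrt T$. Our guarantees are statistical and instance-dependent. They do not address efficient sampling on $G$ or the estimation of outcome sets from data.

## A. Proofs and Auxiliary Lemmas

Positive constants $c,C$ may change between lines. The four lemmas used below are proved in Appendix A.6.

### A.1. Proof of Proposition 3.2

By full rank, the outcome sets span a $d$-dimensional space of measures. For every consistent $\mu'$, the map $x\mapsto\langle x,\mu'\rangle$ is onto this space, and hence an isomorphism. So $\langle x,\mu'\rangle=p_{Ux}$ for a unique invertible $U$. Equality of the outcome sets then says exactly that $U\in G$.

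The group $G$ preserves a bounded spanning set, so it is bounded. Since inverses are also bounded, any limit of elements of $G$ is invertible. Such a limit and its inverse preserve each compact set $\Psi(s)$. Thus $G$ is compact. Averaging an inner product over $G$ makes it orthogonal. ∎

### A.2. Proof of Theorem 3.3

Fix $W\in G$. Put $Y=y(s_{t+1})$, $v=(U-W)\psi_t$, and
$$\xi_t(W)=\|Y-W\psi_t\|^2-\|Y-U\psi_t\|^2=\langle v,2Y-U\psi_t-W\psi_t\rangle.$$
Then $|\xi_t|\le4B\|v\|$ and $|\eta\xi_t|\le1/8$. Given $\mathcal F_t$ and $W_t$, the mean of $\xi_t$ is at least $\|v\|^2-2\delta\|v\|\ge\|v\|^2/2-2\delta^2$. Since $e^{-h}\le1-h+h^2$ for $|h|\le1$,
$$\mathbb E[e^{-\eta\xi_t(W)}\mid\mathcal F_t,W_t]\le1-\tfrac\eta4\|v\|^2+2\eta\delta^2.$$

Define
$$e_t=\int\|(U-W)\psi_t\|^2q_t(dW),\qquad Z_t=\int e^{-\eta\sum_{i<t}\xi_i(W)}q_1(dW).$$
Integrating the last inequality against $q_t$ shows that $Z_t\exp\big(\sum_{i<t}(\eta e_i/4-2\eta\delta^2)\big)$ is a supermartingale starting at $1$.

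The ball $\|W-U\|\le1/(T+1)$ has Haar measure at least $c(T+1)^{-m}$. On it, $\eta\sum_{t\le T}|\xi_t|\le1$. Hence $Z_{T+1}\ge e^{-c_G}(T+1)^{-m}$ on every sample path. Jensen's inequality gives
$$\mathbb E\sum_{t\le T}e_t\le\tfrac4\eta\big(m\log(T+1)+c_G\big)+8\delta^2T.$$
By Lemma A.1, $\mathbb E_t\|x_t-z(s_t)\|^2\le(2d+1)\mathbb E_te_t$. ∎

### A.3. Proof of Theorem 3.4

Take the sets $S_i$, their union $R$, the projections $\Pi_i$ and the constants $n,\lambda$ from Lemma A.2. Define
$$D_t=\int(W-U)(W-U)^\top q_t(dW),\qquad b_t=z(s_t)^\top D_tz(s_t),\qquad \bar b_t=\sum_{j=0}^n\mathbb E_tb_{t+j}.$$
Note that $b_t=\mathbb E_t\|x_t-z(s_t)\|^2$. Put $\rho_t=\operatorname{tr}(D_t\Pi_i)\le4d$ if $s_t\in S_i$, and $\rho_t=0$ if $s_t\notin R$.

**Step 1: comparison with the planner.** Let $f:\mathcal S\to[0,1]$ be determined by $\mathcal F_t$, and let $j\le n$. Telescoping gives
$$\mathbb E_tf(s_{t+j})-K^jf(s_t)=\sum_{i=0}^{j-1}\mathbb E_t\Big\langle x_{t+i}-z(s_{t+i}),\int K^{j-i-1}f\,d\mu^0\Big\rangle.$$
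Therefore
$$|\mathbb E_tf(s_{t+j})-K^jf(s_t)|\le\kappa_t:=C\,\bar b_t^{1/2}.\tag{1}$$

**Step 2: from visited states to the whole class.** Since $|\eta\xi_t|\le1/8$, we have $q_{t+1}\ge q_t/2$, and so $D_t\preceq2^jD_{t+j}$. Suppose $s_t\in S_i$. The function $f(s)=\mathbb 1\{s\in S_i\}z(s)^\top D_tz(s)$ takes values in $[0,\rho_t]$. Lemma A.2 and (1) give
$$\lambda\rho_t\le\frac1n\sum_{j=1}^nK^jf(s_t)\le2^n\bar b_t+\rho_t\kappa_t\le2^n\bar b_t+\frac\lambda2\rho_t+\frac{2d}\lambda\kappa_t^2.$$
Hence
$$\rho_t\le C\bar b_t.\tag{2}$$

**Step 3: losses and exits are quadratic.** For $H\in G$, let $K_H(s,\cdot)=p_{Hz(s)}$. This is a Markov kernel, linear in $H$, with value $V_{Hz}=(I-\gamma K_H)^{-1}r$. The resolvent has sup-norm at most $1/(1-\gamma)$. Differentiating it twice shows that $h\mapsto V_{e^{hX}Hz}(s)$ has second derivative bounded by $C\|X\|^2$, uniformly in $s$ and $H$.

Fix $s\in S_i$. If $H\Pi_i=\Pi_i$, then $K_H=K$ on the absorbing set $S_i$. We may therefore apply Lemma A.3 to the nonnegative functions $H\mapsto V^\star(s)-V_{Hz}(s)$ and $H\mapsto K_H(s,\mathcal S\setminus S_i)$. On such $H$ they are at most $\epsilon$ and $0$, respectively.

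The policy $\pi_t$ corresponds to $H=UW_t^\top$, for which $\mathbb E_t\|(H-I)\Pi_i\|_F^2=\rho_t$ when $s_t\in S_i$. Thus, on $\{s_t\in R\}$,
$$\mathbb E_t[V^\star(s_t)-V^{\pi_t}(s_t)]\le2\epsilon+C\rho_t,\qquad\mathbb P(s_{t+1}\notin R\mid\mathcal F_t)\le C\rho_t.\tag{3}$$

**Step 4: time outside $R$.** If $s_t\notin R$, Lemma A.2 and (1) bound the conditional probability of $s_{t+n}\notin R$ by $\frac14+\kappa_t\le\frac12+\kappa_t^2$. If $s_t\in R$, that event requires an exit. Hence
$$\mathbb P(s_{t+n}\notin R)\le\tfrac12\mathbb P(s_t\notin R)+\mathbb E\kappa_t^2+C\sum_{j=0}^{n-1}\mathbb E\rho_{t+j}.$$
Summing, rearranging and using (2), we obtain
$$\sum_{t\le T}\mathbb P(s_t\notin R)\le2n+C\sum_{t\le T+2n}\mathbb Eb_t.$$
Each such step costs at most $1/(1-\gamma)$. With (2) and (3), this gives
$$\mathbb E\,\mathrm{Reg}(T)\le2\epsilon T+C+C\sum_{t\le T+2n}\mathbb Eb_t.$$
Theorem 3.3 completes the proof. ∎

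### A.4. Proof of Theorem 3.5

A learner can draw a Haar matrix $W$ once and multiply every feature it plays by $W$. It then faces the Haar-distributed element $UW$. So $\mathcal R(T)$ equals the least expected regret when $U$ has the Haar prior, which we now assume.

By regularity and compactness, nonzero transition probabilities are bounded below. Together with full rank, this gives
$$c\|x-x'\|^2\le\mathrm{KL}(p_x\|p_{x'})\le C\|x-x'\|^2,\qquad x,x'\in\operatorname{conv}\Psi(s).\tag{4}$$
Put $\Delta(s,x)=\gamma\langle w,z(s)-x\rangle\ge0$. A stationary policy has a kernel $K_\zeta(s,\cdot)=p_{\zeta(s)}$ with $\zeta(s)\in\operatorname{conv}\Psi(s)$. Its suboptimality is the smooth function
$$F(\cdot,\zeta)=(I-\gamma K_\zeta)^{-1}\Delta(\cdot,\zeta(\cdot)).\tag{5}$$

**Lower bound.** It suffices to consider learners, possibly depending on $T$, with expected regret $O(\log T)$. Apply Lemma A.4 with $f_t(U)$ equal to the suboptimality of $\pi_t$ at $s_t$ under $U$. The Hessian $A_t$ is a continuous function of $s_t$ and the policy's outcome map $\zeta$. Let $A(s)$ be its value at $\zeta=z$.

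By regularity, $F(s,\zeta)=0$ only for $\zeta=z$, and $\Delta(s,x)=0$ only for $x=z(s)$. Also $\mathbb E\Delta(s_t,x_t)\le\mathbb Ef_t$. Compactness therefore gives $\omega_t\le\theta+C_\theta\mathbb Ef_t$ for every $\theta>0$. Use this for $t>\log T$, and boundedness of $\omega_t$ otherwise. Then $\sum_{t\le T}\omega_t/t=o(\log T)$, as the lemma requires.

Finally, $\Delta(s,e^{hX}z(s))=O(h^2)$. Differentiating (5) and using $\nu K=\nu$ gives $\sum_s\nu(s)\operatorname{tr}A(s)=2c^\star$. Hence $\mathcal R(T)\ge(c^\star-o(1))\log T$.

**Upper bound.** Each orbit $O_s=Gz(s)$ is a compact smooth submanifold. We use two standard properties of such manifolds (Federer, 1959, §4). For $x,x'\in O_s$, the component of $x'-x$ normal to $O_s$ at $x$ has norm at most $C\|x'-x\|^2$. The nearest-point projection is Lipschitz on a neighborhood of $O_s$.

Fix a small $\theta>0$. Below, $C$ does not depend on $\theta$. Let $\bar U_t=\mathbb E_tU$ and $v_t=\mathbb E_t\|U-\bar U_t\|_F^2$. The process $v_t$ is a nonnegative supermartingale. The learner has three phases.

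1. Explore until a fixed time $n_0$ with $\mathbb Ev_{n_0}\le\theta^2$. This is possible because a randomized policy can visit a finite spanning family of features infinitely often, and an unbiased decoder then estimates $U$ consistently.
2. Until $\tau=\inf\{t\ge n_0:v_t>\theta\}$, choose at each $s$ the point of $O_s$ nearest to $\bar U_t^\top z(s)$.
3. From $\tau$ onward, run a fresh copy of Algorithm 1 with $\epsilon=\delta=0$.

The maximal inequality gives $\mathbb P(\tau<\infty)\le\theta$. By Theorems 3.3 and 3.4, phases 1 and 3 contribute at most $C_\theta+C\theta\log T$ to both the expected regret and the expected squared tracking error.

*Step 1: errors are informative.* In phase 2, put $u=U^\top z(s_t)$, $\bar u=\mathbb E_tu$, and
$$e=\mathbb E_t\|\psi_t-u\|^2=\mathbb E_t\|x_t-z(s_t)\|^2.$$
The choice of $\psi_t$ gives $e\le2\,\mathbb E_t\|u-\bar u\|^2\le2\theta$. The vector $\bar u-\psi_t$ is normal to the orbit at $\psi_t$, so its norm is at most $Ce$. Now
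$$\mathbb E_tx_t-z(s_t)=\mathbb E_t[(U-\bar U_t)(\psi_t-u)]+\bar U_t(\psi_t-\bar u),$$
and the squared norm of this vector is at most $C\theta e$.

Let $\phi_t=\mathrm{KL}(p_{x_t}\|p_{z(s_t)})$. By (4), the information about $U$ gained in this step is
$$\mathbb E_t\phi_t-\mathrm{KL}(p_{\mathbb E_tx_t}\|p_{z(s_t)})\ge(1-C\theta)\,\mathbb E_t\phi_t.$$
Write $\Lambda=\sum_{t\le T}\mathbb E\phi_t$. The chain rule for mutual information yields
$$(1-C\theta)\Lambda\le I(U;\mathcal F_{T+1})+C\theta\log T+C_\theta.\tag{6}$$

*Step 2: total information is limited.* Let
$$N=\{e^Xe^Y:X\in\operatorname{span}(X_j),\ Y\in\mathfrak k,\ \|X\|\le T^{-1/2},\ \|Y\|\le\theta\}.$$
For large $T$, its Haar measure is at least $c_\theta T^{-\ell/2}$. Let $\mathbb P_U$ be the law of the history under $U$. For $H\in N$ we have $\|(H-I)z(s)\|\le T^{-1/2}$ and $\|H-I\|\le2\theta$. So (4) gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_U\|\mathbb P_{HU})\le C\sum_{t\le T}\mathbb E\|(H-I)x_t\|^2\le C+C\theta^2\Lambda.$$
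The marginal law of the history dominates $\int_N\mathbb P_{HU}\,dH$. By Jensen's inequality,
$$I(U;\mathcal F_{T+1})\le\tfrac\ell2\log T+C_\theta+C\theta^2\Lambda.$$
With (6), this gives
$$\Lambda\le(\ell/2+C\theta)\log T+C_\theta.\tag{7}$$

*Step 3: the sum of gaps.* The vector $w$ is normal to $O_s$ at the maximizer $z(s)$. Thus $\Delta(s,x)\le M\,\mathrm{KL}(p_x\|p_{z(s)})$ on $O_s$, for some $M$ independent of $\theta$. For $t\ge n_0$ we have $\psi_t\in O_{s_t}$, so
$$f_t=M\phi_t-\Delta(s_t,x_t)$$
is a nonnegative smooth function of $U$. Set $f_t=0$ for earlier times.

Apply Lemma A.4, with $A(s)$ the Hessian of this function when $s_t=s$ and $x_t=z(s)$. The Hessian is Lipschitz in $x_t$, so $\sum\omega_t/t\le C_\theta+C\sqrt\Lambda=o(\log T)$. Moreover, $\sum_s\nu(s)\operatorname{tr}A(s)=M\ell-2(1-\gamma)c^\star$. Subtracting the lemma's bound from $M$ times (7) gives
$$\sum_{t\le T}\mathbb E\Delta(s_t,x_t)\le\big((1-\gamma)c^\star+C\theta+o(1)\big)\log T.\tag{8}$$

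*Step 4: from gaps to regret.* Let $\zeta_t$ be the outcome map of $\pi_t$ in phase 2. The function $F(s,\cdot)$ is smooth and nonnegative on the compact manifold $\prod_{s'}O_{s'}$. Its square root is therefore Lipschitz, by the inequality $(f')^2\le2f\sup|f''|$ along geodesics. For consecutive times in phase 2, the Lipschitz projection gives
$$F(s,\zeta_t)\le(1+\theta)F(s,\zeta_{t+1})+C_\theta\|\bar U_{t+1}-\bar U_t\|_F^2.$$
The squared martingale increments have total expectation at most $d$. By (5),
$$F(s_t,\zeta_t)=\Delta(s_t,x_t)+\gamma\,\mathbb E[F(s_{t+1},\zeta_t)\mid U,\mathcal F_t].$$
Sum over phase 2 up to time $T$, bounding the last term by $1/(1-\gamma)$. The expected regret $R_2$ of this phase satisfies
$$R_2\le\sum_{t\le T}\mathbb E\Delta(s_t,x_t)+\gamma(1+\theta)R_2+C_\theta.$$
By (8), $\limsup_T\mathcal R(T)/\log T\le c^\star+C\theta$. Let $\theta\to0$. ∎

### A.5. Proof of Theorem 4.1

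The gap at the hub is $\frac\gamma8(1-\cos(a-\alpha))$.

For (a), the instance is regular and $\nu(0)=1/2$. The unit rotation generator $X$ satisfies
$$-\langle w,X^2z(0)\rangle=\frac18,\qquad\mathcal I(X)=\frac{\sin^2(\alpha-\beta)}{4(4-\cos^2(\alpha-\beta))}.$$
Substitute these into Theorem 3.5.

For (b), give $\alpha$ the prior density $\delta_0^{-1}\cos^2\big(\pi(\alpha-\pi/2)/(2\delta_0)\big)$ on the stated interval. Its Fisher information is $\pi^2/\delta_0^2$. For (c), use $\delta_0=1$ and $\beta=\alpha-\pi/2$, and merge leaves $3$ and $4$ in the observations. In both cases only the probabilities of leaves $1$ and $2$ depend on $\alpha$. A hub transition then has Fisher information at most
$$\tfrac14\sin^2(a_t-\alpha)\le\tfrac12\big(1-\cos(a_t-\alpha)\big).$$

For hub times, let $d_t=\mathbb E[1-\cos(a_t-\alpha)]$, and let $D$ be their sum up to $T$. Let $\sigma_t$ be the $\alpha$-derivative of the log joint density of $\alpha$ and the history. Its increments are martingale differences, so $\mathbb E\sigma_t^2\le J:=\pi^2/\delta_0^2+D/2$. The prior vanishes at the endpoints, and integration by parts gives
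$$1-d_t=\mathbb E[\sin(a_t-\alpha)\,\sigma_t]\le\sqrt{2d_tJ}.$$
Since $J\ge1$, this implies $d_t\ge1/(8J)$. There are at least $T/2$ hub times, so $DJ\ge T/16$. Hence $D\ge c\min\{\delta_0^2T,\sqrt T\}$. The expected regret is at least $\gamma D/8$. ∎

### A.6. Technical Lemmas

**Lemma A.1** (Decoupling for Orthogonal Matrices). *Let $W,W'$ be independent and identically distributed in $O(d)$. For all $U\in O(d)$ and $z\in\mathbb R^d$,*
$$\mathbb E\|UW^\top z-z\|^2\le(2d+1)\,\mathbb E\|(U-W')W^\top z\|^2.$$

*Proof.* Put $u=W^\top z$, $\Sigma=\mathbb Euu^\top$ and $A=\mathbb E(W-U)^\top(W-U)$. Bars denote means. The expectation on the right equals $e=\operatorname{tr}(A\Sigma)$. For any random matrix $M$, possibly dependent on $u$, Cauchy–Schwarz gives
$$\|\mathbb EMu\|^2\le\mathbb E\|M\Sigma^{1/2}\|_F^2\;\mathbb E\|(\Sigma^\dagger)^{1/2}u\|^2\le d\operatorname{tr}(\mathbb E[M^\top M]\Sigma).\tag{9}$$
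With $N=I-\bar W\bar W^\top$, the bias–variance decomposition reads
$$\mathbb E\|Uu-z\|^2=\|z-U\bar u\|^2+z^\top Nz.$$
Since $z-U\bar u=\mathbb E(W-U)u$, the first term is at most $de$ by (9).

Next let $A_0=I-\bar W^\top\bar W=\mathbb E(W-\bar W)^\top(W-\bar W)\preceq A$. The identity $N=N^2+\bar WA_0\bar W^\top$ gives
$$z^\top Nz=\|Nz\|^2+\bar u^\top A_0\bar u.$$
Since $Nz=\mathbb E(W-\bar W)u$, (9) bounds the first term by $de$. The second is at most $e$. ∎

**Lemma A.2** (Ergodic Decomposition). *For every planner there are finitely many disjoint measurable sets $S_i$ with union $R$, orthogonal projections $\Pi_i$, and constants $n\in\mathbb N$, $\lambda>0$ with the following properties. For every $s\in\mathcal S$, $K^n(s,R)\ge3/4$. For every $s\in S_i$,*
$$K(s,S_i)=1,\qquad\Pi_iz(s)=z(s),\qquad\frac1n\sum_{j=1}^nK^j(zz^\top)(s)\succeq\lambda\Pi_i.$$

*Proof.* The kernel $K$ maps finite signed measures into a finite-dimensional space and does not increase total variation. By the mean ergodic theorem, $\bar K_n(s,\cdot)=\frac1n\sum_{j=1}^nK^j(s,\cdot)$ converges in total variation, uniformly in $s$, to an invariant probability $\bar K(s,\cdot)$.

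The invariant probabilities form a compact convex subset of that space. The minimum of two invariant measures is invariant, so distinct extreme points are mutually singular. They are therefore linearly independent and finite in number. Call them $\nu_i$, and write $\bar K(s,\cdot)=\sum_i\alpha_i(s)\nu_i$ with convex weights. Integrating against $\nu_i$ shows that $\alpha_i=1$ holds $\nu_i$-almost everywhere.

Let $\Pi_i$ project onto the range of $\int zz^\top d\nu_i$. Define
$$S_i^0=\{\alpha_i=1,\ \Pi_iz=z\},\qquad S_i^{j+1}=\{s\in S_i^j:K(s,S_i^j)=1\},\qquad S_i=\bigcap_jS_i^j.$$
By invariance, all these sets have full $\nu_i$-measure. The $S_i$ are disjoint and absorbing.

On $S_i$, the matrices $\bar K_n(zz^\top)$ are supported on the range of $\Pi_i$. They converge uniformly to $\int zz^\top d\nu_i$, which is positive definite there. Finally, $K^n(s,R)$ is nondecreasing in $n$, so $K^n(s,R)\ge\bar K_n(s,R)\to1$ uniformly. ∎

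**Lemma A.3** (Quadratic Growth). *Let $\Pi$ be an orthogonal projection and $G_\Pi=\{H\in G:H\Pi=\Pi\}$. Suppose $f:G\to[0,M]$ is at most $\epsilon$ on $G_\Pi$, and $|\frac{d^2}{dh^2}f(e^{hX}H)|\le M\|X\|^2$ for all $X\in\mathfrak g$ and $H\in G$. Then*
$$f(H)\le2\epsilon+C_{G,\Pi}\,M\,\|(H-I)\Pi\|_F^2.$$

*Proof.* Let $\mathfrak m$ be a complement of $\{X\in\mathfrak g:X\Pi=0\}$. By the inverse function theorem, the elements $H=e^Xk$ with $k\in G_\Pi$ and small $X\in\mathfrak m$ cover a neighborhood of $G_\Pi$. For these elements,
$$\|(H-I)\Pi\|_F=\|(e^X-I)\Pi\|_F\ge c\|X\|.$$
Nonnegativity and Taylor's theorem give
$$f(e^Xk)\le f(e^Xk)+f(e^{-X}k)\le2f(k)+M\|X\|^2.$$
Outside the neighborhood, $\|(H-I)\Pi\|_F$ is bounded below by compactness, and $f\le M$. ∎

**Lemma A.4** (Cumulative Information Inequality). *Consider a regular instance with the Haar prior and any learner. Let $f_t:G\to[0,\infty)$ be determined by the history through $a_t$, with derivatives up to order three bounded uniformly. Let $A_t$ be the Hessian at $v=0$ of $v\mapsto f_t(e^{\sum_jv_jX_j}U)$. For fixed matrices $A(s)$, put*
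$$\omega_t=\mathbb E\big[\|x_t-z(s_t)\|+\|A_t-A(s_t)\|\big].$$
*If $\sum_{t\le T}\omega_t/t=o(\log T)$, then*
$$\sum_{t\le T}\mathbb Ef_t(U)\ge\Big(\tfrac12\sum_s\nu(s)\operatorname{tr}A(s)-o(1)\Big)\log T.$$
*The learner and the $f_t$ may depend on $T$.*

*Proof.* Write $\partial_jf(U)=\frac d{dh}f(e^{hX_j}U)|_{h=0}$. The posterior density given the history through $a_t$ is proportional to $L_t(U)=\prod_{i<t}p_{U\psi_i}(s_{i+1})$. Given $U$, the score $\sigma_t=(\partial_j\log L_t)_j$ is a martingale with bounded increments, so $\mathbb E\|\sigma_t\|^4\le Ct^2$.

Haar invariance gives $\int\partial_j(L_t\,\partial_jf_t)\,dU=0$. That is,
$$\mathbb E[\sigma_{t,j}\,\partial_jf_t]=-\mathbb E(A_t)_{jj}.$$
Expand the inequality $f_t(e^{\sum_j\sigma_{t,j}X_j/t}U)\ge0$ to second order and take expectations. This yields
$$\mathbb Ef_t\ge\mathbb E\operatorname{tr}(A_tJ_t)-Ct^{-3/2},\qquad J_t=\frac It-\frac{\sigma_t\sigma_t^\top}{2t^2}.\tag{10}$$
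We have $\mathbb E\|J_t\|^2\le Ct^{-2}$ and $\mathbb E\|J_{t+1}-J_t\|\le Ct^{-3/2}$. By Cauchy–Schwarz, replacing $A_t$ with $A(s_t)$ changes the sum of (10) by at most $C\sum_t\sqrt{\omega_t}/t=o(\log T)$.

Let $\bar A=\sum_s\nu(s)A(s)$. By irreducibility, the Poisson equation $A-\bar A=\Gamma-K\Gamma$ has a solution. Then
$$A(s_t)-\bar A=\mathbb E[\Gamma(s_t)-\Gamma(s_{t+1})\mid U,\mathcal F_t,a_t]+O(\|x_t-z(s_t)\|).\tag{11}$$
Multiply by $J_t$, take expectations and sum. The first term contributes $O(1)$ by summation by parts, and the second contributes $o(\log T)$. So we may replace $A(s_t)$ with $\bar A$.

The conditional covariance of $\sigma_{t+1}-\sigma_t$ is the Fisher matrix at $(s_t,x_t)$. It is Lipschitz in $x_t$, and its $\nu$-average at $x=z(s)$ is the identity. Applying (11) to this matrix and telescoping gives
$$\mathbb E\sigma_t\sigma_t^\top=tI+O\Big(1+\sum_{i<t}\omega_i\Big).$$
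Therefore $\sum_{t\le T}\mathbb EJ_t=\frac12I\log T+O(1+\sum_{t\le T}\omega_t/t)$. Substituting into the sum of (10) proves the claim. ∎
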